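# MNL Assortments with Knapsacks: the approximability of the optimal policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds finite stocks of $N$ products and shows a constrained assortment to each of $T$ customers, who choose by a multinomial logit (MNL) model. Efficient policies are usually compared with a fluid relaxation, and lose a fraction of order $1/\sqrt c$ of it when each product has $c$ units. We ask how much of this loss is avoidable when the utilities are known and the benchmark is the optimal dynamic policy. For cardinality constraints, partition constraints, and nested constraints of bounded depth, we give a polynomial-time approximation scheme with no assumption on inventories, prices or utilities. For two crossing partition constraints, which are still totally unimodular, we show that a $(1-\kappa/\sqrt c)$-approximation is NP-hard, for an absolute $\kappa>0$ and every $c$. In particular, regret of order $\sqrt{NT}$ can be forced by computation alone, with nothing to learn and no slack in the benchmark.

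## 1. Introduction

Showing a product has three costs. It takes display space, it draws demand away from other products, and it may use up a unit that could have been sold later. The best balance is given by a dynamic program over the vector of remaining inventories. This program is exponentially large, so policies are usually derived from a fluid linear program and measured against it.

Aznag, Goyal and Perivier (2021) take this route for MNL demand with unknown utilities and totally unimodular display constraints. Their $\tilde O(N+\sqrt{NT})$ regret bound contains a term $r_{\sf inv}\sqrt T$, which they identify as the cost of finite inventory. With $c$ units per product, this term can be a fraction $1/\sqrt c$ of all revenue. They adopt the fluid benchmark after remarking that they know no efficient way to compute the optimal policy, even for given utilities. Is the cost of finite inventory only slack in the benchmark, or must every efficient policy pay it?

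Formally, product $i\in[N]$ has price $r_i>0$, known utility $v_i>0$ and inventory $c_i\in\{1,\dots,T\}$. Each customer is offered a set $S\in\mathcal S$ of in-stock products and buys $i\in S$ with probability $v_i/(1+v(S))$, where $v(S)=\sum_{j\in S}v_j$. We write $\mathrm{OPT}$ for the largest expected revenue of a non-anticipative policy.

### 1.1 Our contributions

The answer depends on whether the display constraints cross.

With caps on the whole assortment, on categories and on subcategories, the loss is avoidable. Theorem 1 gives a polynomial-time policy that earns $(1-\epsilon)\mathrm{OPT}$, even with one unit per product.

With caps on categories and, separately, on brands, the loss is unavoidable. Theorem 2 shows that the fluid policy is then optimal among efficient policies, up to the constant in its loss, at every inventory level.

| Display constraints | Prior guarantee on all instances | This paper |
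|---|---|---|
| Cardinality, partition, nested of bounded depth | $\max\{1-1/e,\ 1-O(1/\sqrt c)\}$ | $1-\epsilon$ |
| Two partitions | $\max\{1-1/e,\ 1-O(1/\sqrt c)\}$ | $1-\kappa/\sqrt c$ is NP-hard |

*Table 1. Fractions of $\mathrm{OPT}$, with $c=\min_i c_i$. The prior guarantee is from Ma, Simchi-Levi and Zhao (2021).*

The scheme rests on two structural facts. A constant number of decision stages suffices. Moreover, different parts of the catalog need to coordinate only through the sales of a constant number of expensive products.

The hardness comes from the timing of information. Selling a product reveals how much display time its stock needed, and this affects how space should be shared later. The fluid program ignores the order in which products are shown. Choosing the order well encodes maximum independent set.

### 1.2 Related work

**Fluid policies and re-solving.** Liu and van Ryzin (2008) prove asymptotic optimality of the fluid policy. Chen, Liu, Wang and Zhou (2024) obtain logarithmic regret under a cardinality constraint and nondegeneracy. Li, Wang and Zhang (2026) obtain constant regret against the optimal policy for MNL networks without display constraints. These regret bounds fix the model and let $T$ grow. Our results concern guarantees that are uniform over instances.

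**Learning.** Agrawal et al. (2019) and Chen and Wang (2018) show that $\sqrt{NT}$ is the statistical price of unknown utilities. Our lower bound has the same order and a different cause.

**Approximation schemes.** Aouad and Segev (2023) and Feldman, Huang and Zhang (2026) approximate the choice of initial stocks. Fu, Li and Xu (2018) treat dynamic programs with a constant number of internal states. Closest in technique is the scheme of Anari et al. (2019) for laminar Bayesian selection. We borrow their depth-dependent thresholds and their idea of enforcing large caps only in expectation. Here the caps apply in every period, and all products also compete for the same customers.

We also use shifting (Hochbaum and Maass 1985), greedy representative sets (as in Doron-Arad, Kulik and Shachnai 2023) and contention resolution (Chekuri, Vondrák and Zenklusen 2014). Our thinning of sales is akin to the sub-assortment sampling of Feng, Niazadeh and Saberi (2024).

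**Hardness.** Papadimitriou et al. (2021) prove hardness of approximating the optimal online matching policy when arrival distributions vary over time. Our instances have a single, stationary customer type. The link between independent sets and early completion comes from order scheduling (Garg, Kumar and Pandit 2007).

## 2. Dynamic assortment policy

### 2.1 Preliminaries

**The assortment model.** Let $\mathcal S=\{S:|S\cap A|\le K_A\text{ for all }A\in\mathcal L\}$, with integer caps $K_A\ge1$. The constraints are *nested of depth $d$* if any two members of $\mathcal L$ are disjoint or comparable, and each product lies in at most $d$ members. They form *two partitions* if $\mathcal L$ is a union of two partitions of $[N]$.

We add all singletons to $\mathcal L$ with cap 1, which raises $d$ by at most one. Both types of system are totally unimodular. Hence
$$P=\{u\ge0:\ u(A)\le K_A\text{ for all }A\in\mathcal L\}$$
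is the convex hull of the vectors $\mathbf 1_S$, $S\in\mathcal S$.

**Benchmark.** Put $\lambda_i=Tv_i$. The fluid value is
$$U=\max\Big\{\sum_i r_i\lambda_i\tau_i:\ \theta\ge0,\ \ \tau\in\theta P,\ \ \theta+v\cdot\tau\le1,\ \ \lambda_i\tau_i\le c_i\ \ \forall i\Big\}.\tag{1}$$
This is $T$ times the value of the program of Aznag et al., whose variable is a distribution $y$ on assortments. The correspondence is $(\theta,\tau)=\sum_S y(S)(1,\mathbf 1_S)/(1+v(S))$.

With optimal sales $x_i=\lambda_i\tau_i$, their cost of inventory is
$$r_{\sf inv}\sqrt T=\sum_i r_ix_i/\sqrt{c_i}\le U/\sqrt{\min_i c_i}.$$
The *fluid policy* samples each assortment from an optimal $y$ and omits sold-out products. The following bound is standard.

**Proposition 1.** $\mathrm{OPT}\le U$, and the fluid policy earns at least $U-\frac12r_{\sf inv}\sqrt T\ge U/2$.

**Objective.** The *regret* of a policy is $\mathrm{OPT}$ minus its expected revenue. Polynomial time means polynomial in $T$ and the input length. Policies may sample uniform and exponential variables.

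**The clock model.** A *control* consists of predictable *exposures* $u(s)\ge0$, a stopping time $\Theta$, and sales processes $X_i\le c_i$. These have no common jumps and have intensities $\lambda_iu_i(s)$ on $[0,\Theta]$. The *value* of the control is $\mathbb E\sum_ir_iX_i(\Theta)$. It is a *$\beta$-control* if $u(s)\in\beta P$ and its *budget* $\int_0^\Theta(1+v\cdot u)\,ds$ is at most $\beta$.

We can *thin* a control by ignoring each sale with a predictable probability. This lowers the exposure in proportion. Ignored sales stay in the filtration, so later decisions are unchanged.

A deterministic policy has a *run* in this model. Take independent Poisson processes, called *tapes*, of rate $T$ for the no-purchase option and rate $\lambda_i$ for product $i$. Read the no-purchase tape and the tapes of the offered products at unit speed. The first point met is the next customer's choice. We write $\tau_i(s)$ for the position on tape $i$ at time $s$.

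**Lemma 1.**

(i) A $\beta$-control of value $R$, with $\beta\ge1$, yields a policy that earns at least $R/\beta^2-2UT^{-1/3}$.

(ii) Stopping the run of a policy when its budget reaches $1+\epsilon$ loses at most $U/(\epsilon^2T)$.

### 2.2 Our algorithm: MNLwK-Plan

Let the constraints be nested of depth $d$, and let $1/\epsilon\ge100$ be an integer.

**Blocks.** Put $\Gamma=d/\epsilon^3$. Call $A\in\mathcal L$ *narrow* if $K_A\le\Gamma^{d-t}$, where $t$ is the number of members of $\mathcal L$ strictly containing $A$. The maximal narrow sets are the *blocks*, and they partition $[N]$.

A member of $\mathcal L$ is *local* if it lies within a block, and *shared* otherwise. A shared set $A$ is a union of blocks and is not narrow. Therefore
$$K_B\le K_A/\Gamma\quad\text{for every block }B\subset A.\tag{2}$$

**Product classes.** Put $\Lambda_0=1$ and $\Lambda_{j+1}=F(\Lambda_j)$. For $0\le j<1/\epsilon$, write $\Lambda=\Lambda_j$ and $\Lambda'=\Lambda_{j+1}$. The proofs need $\Lambda'$ to exceed finitely many explicit functions of $\epsilon,d,\Lambda$. We choose the integer-valued function $F$ accordingly, and refer to this choice by saying that $\Lambda'$ is large. Short horizons are solved exactly, so we may assume $T\ge\Lambda'$.

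Remove every product with $\lambda_i$ or $U/r_i$ in $(\Lambda,\Lambda')$. Each remaining product is one of the following:

- *slow*, if $\lambda_i<\epsilon$;
- *fast*, if $\lambda_i\ge\Lambda'$;
- *critical*, if $\epsilon\le\lambda_i\le\Lambda$.

Slow and fast products are called *fluid*. A critical product is either *expensive* ($r_i\ge U/\Lambda$) or *cheap* ($r_i\le U/\Lambda'$).

Lemma 2 below discards further critical products. It leaves at most $n_0=n_0(\epsilon,d,\Lambda)$ expensive products overall, and at most $n_0$ cheap products in each block.

**Stages.** Put $m=\Lambda/\epsilon$ and $h=1/m$. For $\beta\le2$, a *$\beta$-stage policy* repeatedly either stops or chooses a vector $u_k\in\beta P$. Each critical product then independently receives a *hit* with probability $\lambda_ihu_{ik}\le2\epsilon$. The policy sees the hits and may randomize. On every path it must satisfy
$$h\sum_k(1+v\cdot u_k)\le\beta,\qquad \lambda_ih\sum_ku_{ik}\le c_i\quad\text{for fast }i.\tag{3}$$
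In particular, there are at most $2m$ stages.

A fluid product earns $r_i\lambda_ih\sum_ku_{ik}$. A critical product earns $r_i$ for each of its first $c_i$ hits, and may still be exposed afterwards.

**Plans.** Put $\gamma=\epsilon/n_0$ and $\beta_0=1+5\epsilon$. A *plan* $\mathcal T$ is a tree of depth at most $2m$. Each internal node assigns to every expensive product an exposure in $\gamma\mathbb Z\cap[0,2]$. Its children are the possible sets of hits among these products.

A stage policy *follows* $\mathcal T$ if it uses these exposures and stops exactly at the leaves. The number of plans and their sizes are bounded in terms of $\epsilon,d,\Lambda$.

**The linear program.** Fix a plan. A *local strategy* for a block $B$ chooses exposures for the cheap and fluid products of $B$. It sees only the current node and the earlier hits of the cheap products of $B$. It must meet three conditions:

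- cheap exposures are multiples of $\gamma$;
- together with the plan's exposures, $u_k(A)\le(\beta_0+\epsilon)K_A$ for all local $A\subseteq B$;
- the inventory bounds in (3) hold on every path.

The program $\mathrm{LP}(\mathcal T)$ chooses a distribution over local strategies for each block. Let $\bar u(g)$ be the mean exposure vector given that node $g$ is reached. The program maximizes the expected revenue of all products, subject to
$$\bar u(g)(A)\le\beta_0K_A\ \ \text{for all nodes }g\text{ and shared }A,\qquad h\sum_{g\prec\omega}\big(1+v\cdot\bar u(g)\big)\le\beta_0\ \ \text{for all leaves }\omega.\tag{4}$$
The sum is over the proper ancestors of $\omega$.

> **Algorithm 1: MNLwK-Plan.**
> 1. If $T<\Lambda_{1/\epsilon}$, solve the dynamic program exactly.
> 2. Otherwise, for each $j<1/\epsilon$, reduce the instance and solve $\mathrm{LP}(\mathcal T)$ for every plan.
> 3. Take the solution of largest value. Convert it into a stage policy (Lemma 6), then a control (Lemma 7), then a policy (Lemma 1).

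**Theorem 1.** *Fix $\epsilon$ and $d$. On every instance with nested constraints of depth $d$, Algorithm 1 runs in polynomial time and has regret $O(\epsilon)\cdot\mathrm{OPT}$. The implied constant is absolute.*

### 2.3 On the cost of finite inventory

Proposition 1 bounds the regret of the fluid policy by $\frac12r_{\sf inv}\sqrt T$. Once constraints cross, no efficient policy improves on the order of this bound.

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $c$ be any fixed positive integer, or let $c=\lceil N^b\rceil$ for a fixed rational $b\in(0,2]$. Consider instances with two partitions, all $v_i\le1$, all $c_i\ge c$, and $T=\Theta(cN)$. It is NP-hard to estimate $\mathrm{OPT}$ within*
$$\kappa\max\big\{U/\sqrt c,\ \ r_{\max}\sqrt{NT}\big\}.$$
*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has regret at most this quantity on all such instances.*

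Under this complexity assumption, the best efficient approximation ratio at inventory level $c$ is therefore $1-\Theta(1/\sqrt c)$. Taking $b=2$ also shows that a horizon-free regret bound for these constraints must be $\Omega(r_{\max}N^2)$.

### 2.4 Time complexity of Algorithm 1

Step 1 visits $O((N+1)^T)$ histories, with $T$ constant. At each it solves a static MNL problem under totally unimodular constraints, which takes polynomial time (Davis, Gallego and Topaloglu 2013).

In Step 2, a block has only constantly many possible tables of cheap exposures. For each table, the fluid exposures range over a polytope of polynomial size, on which revenue and mean exposures are affine. Introduce a weight for each table and scale its polytope by that weight, as in Balas (1998). This makes $\mathrm{LP}(\mathcal T)$ a linear program of polynomial size.

In Step 3 all intensities are polynomially bounded, so uniformization simulates the control in polynomial expected time.

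Our results classify approximability and are not meant as practical recipes. The dependence on $1/\epsilon$ is of tower type, and $\kappa$ is very small. We do not settle general matroids or nested constraints of unbounded depth.

## 3. Regret analysis

We first show that one of the linear programs is worth nearly $\mathrm{OPT}$. We then show that its value can nearly be earned. The proofs are in Appendix B.

### 3.1 Reducing the adaptivity

**Lemma 2.** *Critical products can be discarded in polynomial time so that the bounds $n_0$ of Section 2.2 hold. For some $j$, the remaining instance has optimal revenue $\mathrm{OPT}'\ge\mathrm{OPT}-O(\epsilon U)$.*

An optimal policy may react to every sale. To remove this dependence, we let a simulated run read each critical tape with a delay of $h$. Its decisions for a whole stage are then known in advance.

**Lemma 3.** *Some $(1+4\epsilon)$-stage policy has value at least $\mathrm{OPT}'-O(\epsilon U)$.*

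Cheap hits barely change the value of any continuation plan. They can therefore be ignored when choosing among plans.

**Lemma 4.** *If a $(1+4\epsilon)$-stage policy has value $R$, then some $\beta_0$-stage policy follows a plan and has value at least $R-\epsilon U$.*

**Lemma 5.** *The value of $\mathrm{LP}(\mathcal T)$ is at least that of every $\beta_0$-stage policy that follows $\mathcal T$.*

### 3.2 Restoring the hard constraints

**Lemma 6.** *A solution of $\mathrm{LP}(\mathcal T)$ of value $R$ yields a $(1+8\epsilon)$-stage policy of value at least $(1-7\epsilon)R-\epsilon U$.*

**Lemma 7.** *A $(1+8\epsilon)$-stage policy of value $R$ yields a $(1+O(\epsilon))$-control of value at least $(1-O(\epsilon))R$.*

**Proof of Theorem 1.** By Lemmas 2–5, the solution selected in Step 3 has value at least $\mathrm{OPT}-O(\epsilon U)$. By Lemmas 6, 7 and 1, so does the final policy. Finally, $U\le2\,\mathrm{OPT}$ by Proposition 1. ∎

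## 4. Bounding the regret of efficient policies from below

### 4.1 The instance

Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor (Alimonti and Kann 2000). A cubic graph on $n$ vertices has independence number $\alpha\ge n/4$. Hence, for some integer $L\ge20$, it is NP-hard to estimate $\alpha$ within $7n/L$.

With $\Phi$ the standard normal distribution function, put
$$\eta=\frac1{10L},\qquad H=2+\eta,\qquad Q=6(L+2)^3,\qquad p=\tfrac12\Phi\big(-Q\sqrt{2/\eta}\big).$$
Fix a rational $\zeta\in(0,p/5]$. Then fix, in this order, sufficiently large integers $C$ (a multiple of $40L$), $C'$ and $c_0$.

Let $n$ be large, and let $c$ be a perfect square with $c_0\le c\le100n^2$. Put
$$\sigma=c^{-1/2},\qquad f=\frac{3H-3+L\sigma}4\le1,\qquad J=\lceil2L\sigma n\rceil\le\min\{3L\sigma n,\ n\}.$$
Each vertex owns eight products, and a *pool* owns $2J$ more.

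| Products | Number | Rate $\mu_i$ | Inventory | Price |
|---|---|---|---|---|
| Edge products | 3 per vertex, one per incident edge | $c$ | $c$ | $1/c$ |
| Fillers | 4 per vertex | $Cc$ | $Ccf$ | $1/(Cc)$ |
| Placeholders | 1 per vertex, and $J$ in the pool | $c$ | $T$ | $1/c$ |
| Discount products | $J$ in the pool | $c$ | $T$ | $(1-\zeta)/c$ |

The first partition caps the products of each vertex at 4 and the pool at $J$. The second caps the two products of each edge at 1 and the set of all placeholders at $n$. Its other classes are singletons.

Call edge products and fillers *limited*, and let $I$ be their total inventory. Put
$$\mu_0=C'Ccn,\qquad v_i=\mu_i/\mu_0,\qquad T=\lceil\mu_0H+I+c(n+J)H\rceil.$$
We rescale time so that tape $i$ has rate $\mu_i$ and the no-purchase tape has rate $\mu_0$. An offered product then earns at rate 1, except that a discount product earns at rate $1-\zeta$.

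### 4.2 Decomposing the expected revenue

Let $Z_i$ be the position of the $c_i$-th point of tape $i$. The *excess* of vertex $a$ is $D_a=\sum_iZ_i-3H$, summed over its seven limited products. It has mean $L\sigma$ and variance at most $4\sigma^2$. Put
$$R_0=4nH+(1-\zeta)JH-n\,\mathbb E(-D_a)^+.$$

Withholding the placeholder of $a$ frees a slot for its excess. It also lets the pool replace a discount product by a placeholder, which gains $\zeta$. This pays only if the excess is really there, and the seller learns that only by selling the three edge products of $a$. The vertices that learn it early form an independent set.

**Proposition 2.** $\ |\mathrm{OPT}-R_0-\zeta\sigma L\alpha|\le5\zeta\sigma n$.

The proof is in Appendix C.

**Proof of Theorem 2.** Since $8n\le N\le10n$, we can raise the given $c$ by a bounded factor to a square in the range above.

By the central limit theorem and the variance bound, $\mathbb E(-D_a)^+/\sigma$ converges as $c\to\infty$. A fixed rational approximation of the limit therefore gives $R_0$ within $\zeta\sigma n$. By Proposition 2, an estimate of $\mathrm{OPT}$ within $\zeta\sigma n$ then gives $\alpha$ within $7n/L$.

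We have $T=\Theta(cn)$, $r_{\max}=1/c$ and $U\le T(4n+J)/\mu_0=O(n)$. Thus $U/\sqrt c$ and $r_{\max}\sqrt{NT}$ are both $O(\sigma n)$. Choose $\kappa$ so that the quantity in the theorem is at most $\zeta\sigma n/2$.

Given a policy with that regret, polynomially many simulations estimate its revenue within $\zeta\sigma n/2$ with high probability. This estimates $\mathrm{OPT}$ within $\zeta\sigma n$. ∎

## Appendix A. Proofs of the preliminary results

**Proof of Proposition 1.** The expected frequencies of a policy's assortments are feasible for the fluid program, so $\mathrm{OPT}\le U$.

Under the fluid policy, each customer buys $i$ with probability at least $x_i/T$ while it is in stock. Its sales therefore dominate $\min\{c_i,Y\}$, where $Y\sim\mathrm{Bin}(T,x_i/T)$. With $e=c_i-x_i$, the identity $2z^+=|z|+z$ gives
$$\mathbb E(Y-c_i)^+\le\frac{\sqrt{x_i+e^2}-e}2\le\frac{x_i}{2(\sqrt{x_i}+e)}\le\frac{x_i}{2\sqrt{c_i}}.\qquad∎$$

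**Proof of Lemma 1.** At any stopping time, the expected revenue still to come from a policy or a 1-control is at most $U$. For a policy this follows from Proposition 1. For a control, the conditional expectations of the remaining time and exposures are feasible in (1).

(i) Let $\delta=T^{-1/3}$. Keep each sale with probability $(1-\delta)/\beta^2$, and speed up time by the factor $\beta/(1-\delta)$. The new control has $u\in P$ and budget at most $1-\delta$. Its value is $(1-\delta)R/\beta^2\ge R/\beta^2-\delta U$.

Simulate this control, adding no-purchase events of intensity $T$. An event at time $s$ is a sale of $i$ with probability $v_iu_i(s)/(1+v\cdot u(s))$. We let a customer supply this label. Write $u(s)=\sum_Sa_S\mathbf 1_S$ as a convex combination, and offer $S$ with probability
$$\frac{a_S(1+v(S))}{1+v\cdot u(s)}.$$
The customer's choice has exactly the required law. Sold-out products have $u_i=0$ and are not offered.

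The number of events has compensator at most $(1-\delta)T$. By Chebyshev's inequality it reaches $T$ with probability at most $1/(\delta^2T)=\delta$. Running out of customers thus costs at most $\delta U$.

(ii) The budgets spent on successive customers are independent exponentials of mean $1/T$. Their sum exceeds $1+\epsilon$ with probability at most $1/(\epsilon^2T)$. ∎

## Appendix B. Proofs of the structural lemmas

**Proof of Lemma 2.** The family $\mathcal S$ is a matroid. The cheap products of a block have rank at most $\Gamma^d$.

The expensive products have rank at most $2\Lambda/\epsilon$. Otherwise, take a feasible set of $2\Lambda/\epsilon+1$ of them, with $\theta=1/2$ and $\tau_i=\epsilon/(2\lambda_i)$. Since $T$ is large, this is feasible in (1), and it is worth more than $U$.

Let $\varrho$ be the larger of the two rank bounds, and put $M=2\varrho\Lambda/\epsilon$.

*The procedure.* Split the expensive products, and the cheap products of each block, into classes with $\lambda_i\in[\ell,(1+\epsilon)\ell)$. From each class extract $M/\epsilon$ bases in turn, each a maximum-price basis of what is left of the class. Discard the rest. This bounds the number of survivors as required. By the greedy property, a discarded product $i$ is spanned, within each extracted basis, by the members of price at least $r_i$.

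*The loss.* Take the run of an optimal policy, stopped as in Lemma 1(ii). A product is removed for at most two values of $j$. So for some $j$, thinning away the removed products costs at most $2\epsilon U$.

In each class, arrange the bases in $1/\epsilon$ groups of $M$. Call the group with the least expected revenue the *reserve*, and thin its sales away. This costs at most $\epsilon U$ in total.

At each time, replace the discarded products of the current assortment $S$ one by one. For a discarded $i$, choose a reserve product $i'$ of its class that has not yet been sold, has $r_{i'}\ge r_i$, and is not spanned by $S\setminus\{i\}$. Give it exposure $\ell/\lambda_{i'}$, and count a sale of $i$ as a sale of $i'$ with probability $\ell/\lambda_i\ge1-\epsilon$. The assortment stays feasible and the budget does not grow. If there is no such $i'$, drop $i$.

Since $S\setminus\{i\}$ does not span $i$, each of the $M$ reserve bases has a member of price at least $r_i$ that it does not span. Hence $i$ is dropped only after $M$ reserve sales at prices at least $r_i$. In that case $r_i\le Y/M$, where $Y$ is the final revenue of that reserve.

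The total sales intensity of a class integrates to at most $2\varrho\Lambda$. Dropping therefore costs at most $2\varrho\Lambda\,\mathbb EY/M=\epsilon\,\mathbb EY$. Sum over the classes and apply Lemma 1(i). ∎

**Proof of Lemma 3.** Take the run of an optimal deterministic policy for the remaining instance, stopped as in Lemma 1(ii). Stage $k$ corresponds to the interval $((k-1)h,kh]$, and we stop once the run has ended.

For a slow or critical product, let $hu_{ik}$ be its exposure in this interval. For a fast product, let $\lambda_ihu_{ik}$ be its number of *accepted* sales, defined next. Slow products earn the same in expectation as in the run.

*Fast products.* For a weight vector $w$, consider the martingale
$$M_w(s)=\sum_{i\text{ fast}}w_i\big(X_i(s)/\lambda_i-\tau_i(s)\big).$$
Accept a sale of $i$ at time $s$ of stage $k$ if
$$M_{\mathbf 1_A}(kh)-M_{\mathbf 1_A}(s-)\le\epsilon hK_A\ \text{ for all }A\ni i,\qquad M_v(kh)-M_v(s-)\le\epsilon h.$$

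Apply the first condition to the earliest accepted sale in $A$ during the stage. This gives $u_k(A)\le(1+\epsilon)K_A$. In the same way, the second condition bounds the budget in (3) by $1+\epsilon+h+2m\epsilon h\le1+4\epsilon$. The inventory bounds hold because they hold in the run.

The two martingales have jumps at most $1/\Lambda'$ and $1/T$. Given the run up to and including a sale, their remaining increments in the stage have variances at most $hK_A/\Lambda'$ and $2/T$. So a sale is rejected with conditional probability at most
$$\frac{4d}{\epsilon^2h\Lambda'}+\frac8{\epsilon^2h^2T}\le\epsilon.$$

*Critical products.* Let $\mathcal H_k$ contain the no-purchase tape, the fluid tapes, the earlier hits, and each critical tape up to position $\tau_i((k-1)h)+h$. Tapes are read at speed at most one, so $u_k$ is $\mathcal H_k$-measurable.

Given $\mathcal H_k$, the segments
$$\big(\tau_i((k-1)h)+h,\ \tau_i(kh)+h\big]$$
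are fresh independent Poisson segments, with mean counts $p_{ik}=\lambda_ihu_{ik}\le\epsilon$. Declare a hit when the segment contains a point. When it does not, declare an *extra* hit with the probability that brings the total to $p_{ik}$.

The hits now have the law that the stage model requires. A stage policy reproduces this process by sampling each new segment from its conditional law given the hit indicator.

The expected number of hits of $i$ equals its expected sales in the run. It remains to bound the hits beyond the first $c_i$. Extra hits have probability at most $p_{ik}^2\le\epsilon p_{ik}$.

For the other hits, let $z$ be the $c_i$-th point of tape $i$ after position $h$. The final position $\tau_i$ is at most $z$. So any further points counted lie in $(z,z+h]$, and they are counted only if $\tau_i\ge z-h$. This event does not depend on tape $i$ beyond $z$, and it implies at least one hit. These points therefore number at most $\lambda_ih\,\mathbb E[\text{hits}]\le\epsilon\,\mathbb E[\text{hits}]$ in expectation.

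Each critical product thus keeps a fraction $1-2\epsilon$ of its revenue. ∎

**Proof of Lemma 4.** Round each expensive exposure to a neighboring multiple of $\gamma$, independently and without bias. Let the policy continue as if it had not rounded. Hit probabilities are linear in the exposures, so the law of the hits is unchanged. Each $u_k(A)$ grows by at most $n_0\gamma=\epsilon$, and the budget by at most $2\epsilon\Lambda/T\le\epsilon$. We may therefore work with $\beta_0$-stage policies whose expensive exposures lie on the grid.

A state is a pair $(z,y)$. Here $z$ records the sums in (3) so far, and $y$ records the remaining critical stocks. Let $V(z,y)$ be the optimal revenue to come. Let $V^{\mathcal T}(z,y)$ be the same optimum among policies that follow $\mathcal T$ from now on.

Sold-out products may be exposed, so the set of feasible continuations depends only on $z$. Hence the set of plans that can be followed depends only on $z$. Also, changing $y_i$ by one changes $V^{\mathcal T}$ by at most $r_i$.

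Fix a feasible next action $u$, and put $p_i=\lambda_ihu_i$. The pair $(h/\beta_0,\ hu/\beta_0^2)$, restricted to cheap products, is feasible in (1). Hence $\sum_{\text{cheap}}r_ip_i\le4U$.

Condition on the expensive hits of this stage. By the Efron–Stein inequality, each $V^{\mathcal T}$ at the next state has variance at most
$$\sum_{\text{cheap}}r_i^2p_i\le4U^2/\Lambda'.$$
If $\mathcal N$ is the number of plans, it follows that
$$\mathbb E\max_{\mathcal T}V^{\mathcal T}\le\max_{\mathcal T}\mathbb EV^{\mathcal T}+\xi,\qquad\xi=2U\sqrt{\mathcal N/\Lambda'}.$$

The maximizer on the right depends only on the expensive hits. Playing $u$ and then following that maximizer is again following a plan. By backward induction, $V\le\max_{\mathcal T}V^{\mathcal T}+2m\xi$ at the initial state. Since $\Lambda'$ is large, $2m\xi<\epsilon U$. ∎

**Proof of Lemma 5.** The policy satisfies the shared constraints and the budget on every path. Given the node of stage $k$, later expensive hits have probabilities fixed by the plan, so they are independent of $u_k$. Taking conditional expectations gives (4).

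Now round the cheap exposures without bias, as in Lemma 4. Revenue and conditional means are unchanged, and each local sum grows by at most $\epsilon$.

Generate the hits by comparing their probabilities with independent uniform variables. For a block $B$, freeze all coins of the policy and the uniforms of the cheap products outside $B$. The exposures in $B$ then depend only on the expensive hits and the cheap hits in $B$. So they form a local strategy.

This random strategy is independent of the uniforms that were not frozen. Its law therefore reproduces the revenue and the conditional means of $B$. ∎

**Proof of Lemma 6.** Let the blocks draw their strategies independently. Given the leaf $\omega$ reached by the plan, the blocks are independent.

*Limiting each block's budget.* Let $Y_B$ be the budget spent on the cheap and fluid products of $B$. Put $\delta=\epsilon^3$ and $q_B=\max_\omega\mathbb P(Y_B>\delta\mid\omega)$. If the plan has $\nu$ leaves, then (4) and Markov's inequality give $\sum_Bq_B\le2\nu/\delta$.

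If $q_B>\epsilon$, *cut off* $B$ from the start. Otherwise, cut it off at the first stage that would take its spending above $\delta$. From the cutoff on, its strategy is only simulated.

To compensate, at every node $g$, of stage $k$ say, give each fluid product $i\in B$ the additional deterministic exposure
$$e_i(g)=\mathbb E\big[u_{ik}\mathbf 1\{B\text{ is cut off by stage }k\}\mid g\big].$$
Call the resulting exposures *nominal*. Their conditional means are unchanged for fluid and expensive products, and no larger for cheap ones.

If $q_B>\epsilon$, the nominal exposures are dominated by averages of feasible ones, so the local constraints and inventory bounds hold. If $q_B\le\epsilon$, then $e$ adds at most $2\epsilon K_A$ to a local sum and at most $\epsilon c_i$ to an inventory sum.

The cheap products of a block earn at most $2mn_0U/\Lambda'$. The expected number of blocks cut off is at most $\sum_Bq_B/\epsilon$. The total loss is thus at most $4mn_0\nu U/(\epsilon\delta\Lambda')\le\epsilon U$.

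*Resolving conflicts.* At each stage, withhold all products of any shared set $A$ whose nominal sum exceeds $(\beta_0+2\epsilon)K_A$, and simulate their hits. Stop before the nominal budget would exceed $\beta_0+2\epsilon$.

Fix $\omega$, a stage, and all the randomness of one block. By (2), each block contributes at most $2K_A/\Gamma\le\epsilon K_A$ to a shared sum. The total of the other blocks has mean at most $\beta_0K_A$ and variance at most $4K_A^2/\Gamma$. So $A$ is violated with probability at most $4/(\Gamma\epsilon^2)=4\epsilon/d$.

Likewise, given $\omega$, each block's budget is a constant plus a variable in $[0,\delta]$. The total has variance at most $2\delta$, so the budget is violated with probability at most $2\epsilon$.

The nominal revenue of the block at this stage is determined by what we fixed. It is therefore collected with probability at least $1-6\epsilon$. Finally, divide the fast exposures by $1+\epsilon$ to restore their inventory bounds. ∎

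**Proof of Lemma 7.** Give each stage a time interval of length $h$, and let $s$ denote the time since it began.

*Slow products.* Use exposure $u_{ik}$ until the product's first sale, and zero for the rest of the horizon. Its planned sales $x$ are at most $4\epsilon$, and it sells with probability $1-e^{-x}\ge(1-4\epsilon)x$.

*Critical products.* Use exposure $u_{ik}/(1-\lambda_iu_{ik}s)\le u_{ik}/(1-2\epsilon)$ until the first sale of the stage. A sale then occurs with probability exactly $\lambda_ihu_{ik}$, and it serves as the hit. Hits after the $c_i$-th are thinned away.

*Fast products.* Let $a_{ik}=\lambda_ih\sum_{l\le k}u_{il}$, and draw independent uniforms $\xi_i\in[0,1)$. In stage $k$, give product $i$
$$\lfloor a_{ik}+\xi_i\rfloor-\lfloor a_{i,k-1}+\xi_i\rfloor$$
*tokens*, at independent uniform times. It receives at most $c_i$ tokens overall. If $n_i(s)$ tokens are pending, the next arrives with intensity $\lambda_i\hat u_i(s)$, where $\hat u_i(s)=n_i(s)/(\lambda_i(h-s))$.

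Count a token of $i$ as a sale if $s\le(1-\epsilon)h$ and, just before it arrives,
$$\sum_{l\in A\text{ fast}}(\hat u_l-u_{lk})\le\epsilon K_A\ \text{ for all }A\ni i,\qquad\sum_{l\text{ fast}}v_l(\hat u_l-u_{lk})\le\epsilon.$$
This is a predictable thinning, and it produces a $(1+O(\epsilon))$-control.

Condition on the whole path of the stage policy, which does not see the tokens. Each $n_l(s)$ is then a sum of independent Bernoulli variables, independently across products, and $\mathbb E\hat u_l(s)=u_{lk}$. Conditioning on a given token arriving at time $s$ fixes just one of these variables.

For $s\le(1-\epsilon)h$, the Bernoulli variables have weights at most $1/(\epsilon h\Lambda')$ in both tests. The two weighted sums have means at most $2K_A$ and $2/h$. Each variance is at most the largest weight times the mean. Since $\Lambda'$ is large, Chebyshev's inequality shows that the token fails a test with probability at most $\epsilon$. Fast products thus keep a fraction $1-2\epsilon$ of their revenue. ∎

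## Appendix C. Proof of Proposition 2

### C.1 A policy from an independent set

Fix a maximum independent set. Order the two products of each edge so that the product of an endpoint in the set comes first. Offer all first products during $[0,H/2]$ and all second products during $[H/2,H]$, each while it is in stock.

Summing over the edge products of $a$, put
$$D_a'=L\sigma+\sum_i\big(\min\{Z_i,H/2\}-1\big).$$
For $a$ in the independent set, $D_a'$ is known at time $H/2$. Put $G_a=\min\{(D_a')^+,2L\sigma\}$ for these vertices, and $G_a=0$ for the others. Let $g_a(s)$ be zero in the first half and $2G_a/H$ in the second. Then $g=\sum_ag_a\le J$.

Set the remaining exposures as follows:

- The placeholder of $a$ has exposure $1-g_a$.
- In the pool, placeholders have total exposure $g$ and discount products have total exposure $J-g$.
- Each filler of $a$, while in stock, has exposure $(3+g_a-e_a)/4$, where $e_a$ is the number of edge products of $a$ on offer.

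These exposures lie in $P$.

*The pool.* It earns $(1-\zeta)JH+\zeta\sum_a\mathbb EG_a$. For $a$ in the independent set,
$$\mathbb EG_a\ge L\sigma-\mathbb E|D_a'-L\sigma|\ge(L-3)\sigma.$$

*The vertices.* Vertex $a$ earns $4H$ minus the exposure lost to sold-out fillers. Each filler is scheduled for total exposure $f+(G_a-D_a')/4$. Since $G_a\le(D_a')^+$, the lost exposure is at most $(-D_a')^++\sum_{\text{fillers}}|Z_i-f|$. Moreover,
$$D_a-D_a'=\sum_{\text{fillers}}(Z_i-f)+\sum_{\text{edge products}}(Z_i-H/2)^+.$$
For a filler, $\mathbb E|Z_i-f|\le\sigma/\sqrt C$. For an edge product, $\mathbb E(Z_i-H/2)^+\le\sigma^2/(2\eta)$. The expected loss is therefore at most
$$\mathbb E(-D_a)^++\frac{8\sigma}{\sqrt C}+\frac{3\sigma^2}{2\eta}\le\mathbb E(-D_a)^++\zeta\sigma.$$

Altogether, this schedule earns at least $R_0+\zeta\sigma(L\alpha-4n)$.

Implement it with one customer per event, as in the proof of Lemma 1(i). There are at most $I$ sales of limited products, and the other events have total intensity at most $\mu_0+c(n+J)$. The expected number of events after the $T$-th is thus at most $\sqrt T$. Losing them costs at most $\sqrt T/c=O(\sigma\sqrt n)\le\zeta\sigma n$. This proves the lower bound in Proposition 2.

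### C.2 An upper bound for every policy

Take the run of an optimal deterministic policy, offering nothing after the last customer. Let $R_H$ be its expected revenue up to time $H$. Let $g_a(s)$ indicate that the placeholder of $a$ is withheld, and put
$$g=\sum_ag_a,\qquad G_a=\int_0^Hg_a\,ds,\qquad W_a=(G_a-D_a^+)^+.$$

The total exposure of vertex $a$ up to time $H$ is at most $4H$. It is also at most $(3H+D_a)+(H-G_a)$. So it is at most
$$4H-(G_a-D_a)^+=4H-(-D_a)^+-W_a.$$
The pool shows at most $\min\{J,g\}$ placeholders. Hence
$$R_H\le R_0-\sum_a\mathbb EW_a+\zeta\,\mathbb E\int_0^H\min\{J,g\}\,ds.\tag{5}$$

Let $\theta_a$ be the first time at which all three edge products of $a$ have had exposure $1-\eta$, or $H$ if that is earlier. Put $G_a'=\int_0^{\theta_a}g_a\,ds$. The next lemma says that a fixed share of the space freed before $\theta_a$ is wasted.

**Lemma 8.** $\ \mathbb EG_a'\le\sigma+(1+3/p)\,\mathbb EW_a$.

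*Proof.* For an edge product $i$ of $a$, let $\mathcal F_i$ be generated by all tapes, except for the part of tape $i$ beyond $1-\eta$. Let $E_i=\{\tau_i(\theta_a)\le1-\eta\}$. At least one of the three events $E_i$ occurs. On $E_i$, the run up to $\theta_a$ does not read the omitted part. Hence $G_a'\mathbf 1_{E_i}$ is $\mathcal F_i$-measurable.

Let $k_i$ be $c$ minus the number of points of tape $i$ in $[0,1-\eta]$. Define the $\mathcal F_i$-measurable event
$$A_i=\{k_i\ge\eta c/2\}\cap\{\mathbb E[D_a\mid\mathcal F_i]\le Q\sigma\}.$$
On $A_i$, the difference $D_a-\mathbb E[D_a\mid\mathcal F_i]$ has the conditional law of $(Y-k_i)/c$, where $Y$ is a sum of $k_i$ independent standard exponentials. Since $\sqrt c\le\sqrt{2k_i/\eta}$ and $c\ge c_0$, the central limit theorem gives
$$\mathbb P(D_a\le0\mid\mathcal F_i)\ge\mathbb P\big(Y-k_i\le-Q\sqrt{2k_i/\eta}\ \big|\ k_i\big)\ge p\quad\text{on }A_i.$$
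As $W_a\ge G_a'\mathbf 1\{D_a\le0\}$, we obtain
$$\mathbb E[G_a'\mathbf 1_{E_i\cap A_i}]\le\mathbb EW_a/p.$$

Let $B$ be the event that some $A_i$ fails. By the inequalities of Chebyshev and Markov,
$$\mathbb P(B)\le\frac{12}{\eta^2c}+\frac{3(L+2)}Q\le\frac1{(L+2)^2}.$$
We always have $G_a'\le W_a+D_a^+$, and $\mathbb ED_a^2\le(L+2)^2\sigma^2$. By Cauchy–Schwarz, $\mathbb E[G_a'\mathbf 1_B]\le\mathbb EW_a+\sigma$. Adding the four bounds proves the lemma. ∎

*Revenue up to time $H$.* The two products of an edge are never shown together. So the random set $\mathcal I=\{a:\theta_a<2-2\eta\}$ is independent, and $|\mathcal I|\le\alpha$. Splitting the integral at $2-2\eta$ gives
$$\int_0^H\min\{J,g\}\,ds\le3\eta J+\sum_{a\in\mathcal I}G_a+\sum_{a\notin\mathcal I}G_a'.$$
Here $3\eta J\le\sigma n$ and $G_a\le L\sigma+|D_a-L\sigma|+W_a$. By Lemma 8, the expectation of the integral is at most
$$\sigma(L\alpha+4n)+(2+3/p)\sum_a\mathbb EW_a.$$
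Since $\zeta(2+3/p)\le1$, inequality (5) yields
$$R_H\le R_0+\zeta\sigma(L\alpha+4n).\tag{6}$$

*Revenue after time $H$.* Let $\rho=4n+J\le5n$, which bounds the size of an assortment. Let $t_1$ and $t_2$ be the expected total exposures, up to time $H$, of the limited products and of the other products. Then $t_1+t_2\ge R_H$ and $t_2\le(n+J)H$.

The expected unsold stock of limited products at time $H$ is at most $Cc\,(n(3H+L\sigma)-t_1)$. The number of no-purchases and other sales deviates from its compensator by at most $\sqrt T$ in expectation. By the definition of $T$, the expected number of customers left at time $H$ is therefore at most
$$1+\sqrt T+Cc\big(n(3H+L\sigma)-t_1\big)+c\big((n+J)H-t_2\big)\le1+\sqrt T+Cc\,(nL\sigma+\rho H-R_H).$$

Each of these customers yields at most $\rho/\mu_0$ in expectation. Hence
$$\mathrm{OPT}\le R_H+\frac5{C'}\,(nL\sigma+\rho H-R_H)+O(\sigma\sqrt n).$$
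The right side increases with $R_H$, so we may substitute (6). We also have
$$\rho H-R_0=\zeta JH+n\,\mathbb E(-D_a)^+\le(9L+2)\sigma n.$$
For large $C'$ and $n$, this gives $\mathrm{OPT}\le R_0+\zeta\sigma(L\alpha+5n)$, which completes the proof of Proposition 2. ∎
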